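\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tf}{\widetilde{f}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\im}{im}

\title{\Large\bf A Computational Dichotomy for the Utility of\\ Private Synthetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic data are often judged by how well models trained on them perform on real data. This is regarded as an easier target than matching the real distribution. We determine when it is easier for polynomial-time differentially private generators, which cannot match even pairwise marginals if one-way functions exist. The answer depends on the loss. Call a loss \emph{balanced} if some label distribution of full support makes all of its uniquely optimal predictions tie. For every balanced loss, including classification error, one efficiently generated private dataset serves all classes of bounded-depth decision trees. For every other bounded loss on a finite label set, utility forces fidelity: a generator that serves all models on three binary features can be converted into one that preserves all pairwise marginals. Hence no efficient private generator exists for mean regression, median regression, probability estimation or classification with a reject option. For logistic regression, two features suffice. In contrast, the ranking of small feature sets can be preserved efficiently under every loss. Distribution approximation, consistent generalization and consistent model comparison are therefore separated in computational complexity.
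\end{abstract}

\section{Introduction}

A data holder who cannot publish sensitive records may publish synthetic ones, on which analysts then train models of their own choosing. Two measures of success are common \citep{jordon2022synthetic}. The trained models should predict real data well, and competing models should come out in the right order. \citet{xu2023utility} call these \emph{consistent generalization} and \emph{consistent model comparison}. They give sufficient conditions for each, show that neither requires the synthetic distribution to resemble the real one, and propose the hierarchy
\[
\text{Distribution Approximation}\succ\text{Consistent Generalization}\succ\text{Consistent Model Comparison}.
\]
The hierarchy is attractive because its top level is often intractable in high dimension. Under differential privacy this is a theorem: if one-way functions exist, no polynomial-time generator preserves all pairwise marginals of binary data \citep{ullman2020pcps}. A weaker requirement, however, need not be easier to meet. This leaves two questions.
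\begin{itemize}
\item[] \textbf{Question 1}: When can an efficient private generator deliver consistent generalization, without knowing which features the analyst will use?
\item[] \textbf{Question 2}: Can it deliver consistent model comparison when consistent generalization is out of reach?
\end{itemize}

We answer \textbf{Question 1} for every bounded loss on a finite label set (Theorem~\ref{thm:main}). The analyst chooses at most $k$ binary features, where $k\ge3$ is fixed, and fits the best predictor based on them. If one-way functions exist, an efficient private generator exists \emph{if and only if} the loss is balanced. For binary labels, this means that two predictions suffice to attain every Bayes risk (Corollary~\ref{cor:binary}). Thus classification is tractable, and it becomes intractable once the classifier has a useful option to abstain.

The algorithm for balanced losses is simple (Theorem~\ref{thm:easy}). The main work is the converse (Theorem~\ref{thm:force}). A utility guarantee says nothing directly about synthetic frequencies or synthetic risks. It only says which predictions minimize the synthetic risk. We show that, after suitable auxiliary features are appended to each record, this information determines the pairwise marginals. The reduction is unconditional, and it needs no smoothness or convexity of the loss.

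For \textbf{Question 2}, we show that under every loss an efficient private generator can make the synthetic data rank all small feature sets correctly (Theorem~\ref{thm:rank}). For squared loss we also obtain the version of model comparison defined by \citet{xu2023utility}. The resulting picture is as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Requirement & An efficient private generator exists\\
\midrule
Distribution approximation & never \citep{ullman2020pcps}\\
Consistent generalization & exactly for balanced losses (Theorem~\ref{thm:main})\\
Consistent ranking of feature sets & for every loss (Theorem~\ref{thm:rank})\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Works}

Without a limit on running time, private synthetic data can preserve all low-order marginals from polynomially many records \citep{barak2007privacy,blum2008learning}. The obstacles studied here are therefore computational. They originate with \citet{dwork2009complexity} and \citet{ullman2020pcps}, and were recently extended to clustering coresets by \citet{ghazi2026coreset}. These lower bounds require the output to preserve the \emph{values} of queries or objectives. Ours require only that trained models be good, and Theorem~\ref{thm:easy} shows that the distinction changes the answer. Known ways around the barrier include preserving most marginals \citep{boedihardjo2021covariance} and restricting the workload \citep{ghazi2026fpt}. Work aimed at downstream learning typically proceeds by preserving marginals or related queries \citep{vietri2022private,zhou2024bounding,asiaee2026prism}.

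Our algorithm combines known ingredients. Noisy Fourier coefficients come from \citet{barak2007privacy}, and \citet{boedihardjo2021sampling} use low-degree projections with shrinkage toward the uniform distribution. The closest positive result concerns the \emph{relaxed} synthetic data of \citet{ullman2020pcps}, whose counts the analyst must decode. Under a balanced loss no decoding is needed, for the same reason that symmetric losses tolerate label noise \citep{ghosh2015making,vanrooyen2015learning}. The lower bound recovers probabilities from comparisons, in the spirit of \citet{savage1954foundations}. It uses a monotonicity inequality familiar from mechanism design \citep{rochet1987necessary} and standard facts about monotone operators.

\subsection{Paper Organization}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:syn} defines balanced losses and states the dichotomy. Section~\ref{sec:util} presents its two directions, and Section~\ref{sec:mc} treats model comparison. All proofs are in the Appendix.

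\section{Preliminaries}\label{sec:pre}

A record is a pair $(x,y)\in\{0,1\}^p\times[K]$. A loss is a function $\ell:\mathcal A\times[K]\to[0,1]$, where $\mathcal A$ is a set of predictions. We write $\ell_a=(\ell(a,y))_{y\in[K]}$ and assume that $\{\ell_a:a\in\mathcal A\}$ is compact. The loss is fixed while $p$ grows. Its \emph{Bayes risk function} is
\[
H(q)=\min_{a\in\mathcal A}\ip{\ell_a}{q},\qquad q\in\R_+^K.
\]
Inequalities between vectors are coordinatewise. Let $P$ be the real distribution and $Q$ the synthetic one. When a dataset is released, $Q$ is its empirical distribution. The real and synthetic risks of $f:\{0,1\}^p\to\mathcal A$ are $R(f)=\E_P\,\ell(f(X),Y)$ and $\tR(f)=\E_Q\,\ell(f(X),Y)$.

For a set $S$ of features, the events $\{x_S=z\}$ are the \emph{cells} of the \emph{table} $S$. The empty table has one cell, denoted $\Omega$. For an event $c$ determined by the features, put
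\[
\mu(c)=\big(P(c,\,Y=y)\big)_{y\in[K]},\qquad \nu(c)=\big(Q(c,\,Y=y)\big)_{y\in[K]}.
\]
Let $\F_S$ be the class of all predictors that depend only on $x_S$. Its optimal risks are $R_S^\star=\sum_cH(\mu(c))$ and $\tR_S^\star=\sum_cH(\nu(c))$, with sums over the cells of $S$. We also use the characters $\chi_J(x)=(-1)^{\sum_{i\in J}x_i}$.

An algorithm $\mathsf G$ is $(\varepsilon,\delta)$-differentially private if $\Pr(\mathsf G(\mathcal D)\in B)\le e^\varepsilon\Pr(\mathsf G(\mathcal D')\in B)+\delta$ for all events $B$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record \citep{dwork2006calibrating}.

\begin{definition}
An \emph{efficient private generator} takes $n=\mathrm{poly}(p)$ records, runs in time $\mathrm{poly}(p)$, and outputs a dataset of records in the same format. It is $(\varepsilon,\delta)$-differentially private with $\varepsilon$ constant and $\delta=p^{-\omega(1)}$. It \emph{achieves} a property if, for every $p$ and $P$, the property holds with probability at least $0.9$ when the input is drawn i.i.d.\ from $P$.
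\end{definition}

Our algorithms use finitely many real constants attached to the loss. We adopt the convention that these can be computed to accuracy $1/t$ in time $\mathrm{poly}(t)$. This is automatic for finite rational loss tables and for squared loss. The lower bounds do not use this convention. They rest on the following result.

\begin{theorem}[\citealp{ullman2020pcps}]\label{thm:uv}
If one-way functions exist, there is $\gamma_0>0$ with the following property. For every polynomial $n_0$, constant $\varepsilon$ and negligible $\delta$, no polynomial-time $(\varepsilon,\delta)$-differentially private algorithm maps every $\mathcal D\in(\{0,1\}^d)^{n_0(d)}$, with probability at least $2/3$, to a dataset whose two-way marginals are all within $\gamma_0$ of those of $\mathcal D$.
\end{theorem}

Here a two-way marginal is the probability of a cell of two features.

\section{Private Data Synthesis in Supervised Learning}\label{sec:syn}

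Following \citet{xu2023utility}, we measure utility for a class $\F$ by the real excess risk of the model trained on synthetic data. The data holder controls neither the analyst's features nor the way ties are broken, so we set
\[
U(\F)=\sup_{\tf\in\argmin_{\F}\tR}R(\tf)-\min_{f\in\F}R(f),\qquad
\overline U_k=\max_{|S|\le k}U(\F_S).
\]

\subsection{Balanced Losses}

\begin{definition}
A label distribution $\pi$ is \emph{neutral} if $H(q+\pi)=H(q)+H(\pi)$ for all $q\in\R_+^K$. The loss is \emph{balanced} if some neutral distribution has full support.
\end{definition}

This condition can be checked by linear algebra. Call a prediction $a$ \emph{essential} if $\ell_a$ is the only loss vector attaining $H(q)$ for some $q>0$. Let $V$ be the span of the differences $\ell_a-\ell_b$ over essential $a,b$.

\begin{lemma}\label{lem:bal}
A label distribution $\pi$ is neutral if and only if $\pi\perp V$, that is, all essential predictions tie under $\pi$. The loss is unbalanced if and only if $V$ contains a nonzero vector $m\ge0$.
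\end{lemma}

Table~\ref{tab:loss} applies the lemma to common losses, up to scaling. Absolute error shows why full support matters: the distribution $(\frac12,0,\frac12)$ is neutral, but the loss is unbalanced.

\begin{table}[ht]
\centering
\caption{Balanced and unbalanced losses.}\label{tab:loss}
\begin{tabular}{lll}
\toprule
Loss & Type & Certificate\\
\midrule
Multiclass $0$--$1$, top-$j$ error, binary hinge on $[-1,1]$ & balanced & $\pi$ uniform\\
$0$--$1$ with class costs $c_y>0$ & balanced & $\pi_y\propto1/c_y$\\
Binary $0$--$1$ with rejection at a cost in $(0,\frac12)$ & unbalanced & $m=\ell_++\ell_--2\ell_{\rm reject}$\\
Absolute error on labels $1,2,3$ & unbalanced & $m=\ell_1+\ell_3-2\ell_2$\\
Squared error, Brier score & unbalanced & $m=\ell_a+\ell_b-2\ell_{(a+b)/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Dichotomy}

\begin{theorem}[\textbf{Utility Dichotomy}]\label{thm:main}
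Fix a loss and an integer $k\ge3$.
\begin{itemize}
\item[(1)] If the loss is balanced, then for every $\alpha>0$ some efficient private generator achieves $\overline U_k\le\alpha$.
\item[(2)] If the loss is unbalanced and one-way functions exist, then there is $\alpha>0$, depending only on the loss, such that no efficient private generator achieves $\overline U_k\le\alpha$.
\end{itemize}
\end{theorem}

Part (2) allows any polynomial number of real and synthetic records. It extends to the unbounded cross-entropy loss, which has the same minimizers as the Brier score and whose excess risk controls that of the Brier score by Pinsker's inequality. Some lower bound on $k$ is needed. For $k=1$, drawing the features independently given the label serves every loss.

\begin{corollary}\label{cor:binary}
Let $K=2$ and $k\ge3$, and assume that one-way functions exist. Efficient private generators achieve $\overline U_k\le\alpha$ for every $\alpha>0$ if and only if $H$ is the minimum of at most two linear functions.
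\end{corollary}

\section{Analysis of Utility Metric}\label{sec:util}

\subsection{Achieving Utility without Fidelity}

Noisy low-order marginals are easily matched by a \emph{signed} measure. The difficulty in Theorem~\ref{thm:uv} is to make that measure nonnegative. Under a balanced loss we can do so by adding a large amount of data with uniform features and neutral labels, which shifts all relevant risks equally.

Let $\pi>0$ be neutral, $N=\sum_{j\le k}\binom pj$ and $\kappa=\min_y\pi_y/(2N)$. The generator has two steps.
\begin{enumerate}
\item For each $|J|\le k$ and $y\in[K]$, compute the sample mean of $\chi_J(X)\mathbf 1\{Y=y\}$. Add Laplace noise of scale $2N/(n\varepsilon)$ and clip to $[-1,1]$, obtaining $\widehat b_{J,y}$.
\item Release $\widetilde n$ independent draws from the distribution proportional to
\begin{equation}\label{eq:gen}
2^{-p}\Big(\pi_y+\kappa\sum_{|J|\le k}\widehat b_{J,y}\,\chi_J(x)\Big).
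\end{equation}
\end{enumerate}
A \emph{tree class} consists of any nonempty collection of decision-tree shapes of depth at most $k$, with arbitrary predictions at the leaves. Each $\F_S$ with $|S|\le k$ is a tree class.

\begin{theorem}\label{thm:easy}
Let the loss be balanced, $p\ge2$ and $\alpha\in(0,1)$. The generator above is $(\varepsilon,0)$-differentially private. There is $C=C(k,K,\pi)$ such that, if
\[
n\ge C\Big(\frac1{\alpha^2}+\frac{p^k}{\alpha\varepsilon}\Big)\log p,\qquad
\widetilde n\ge C\,\frac{p^{2k}\log p}{\alpha^2},
\]
then with probability at least $0.9$ the following hold for all tree classes at once.
\begin{itemize}
\item[(1)] $U(\F)\le\alpha$.
\item[(2)] If $\min_{\F_1}R<\min_{\F_2}R-\alpha$, then any synthetic risk minimizers $\tf_1\in\F_1$ and $\tf_2\in\F_2$ satisfy both $R(\tf_1)<R(\tf_2)$ and $\tR(\tf_1)<\tR(\tf_2)$.
\end{itemize}
\end{theorem}

\citet{xu2023utility} obtain consistent generalization from either good feature fidelity or correct model specification. Theorem~\ref{thm:easy} needs neither. The price is that risk differences shrink by a factor of order $\kappa$, so the release must be large and the analyst must optimize accurately. Some distortion of risks is unavoidable. When the label is constant, the $0$--$1$ risks of depth-two trees include all two-way marginals.

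\subsection{An Example: Regression on Two Features}

For ordinary regression, a short argument shows that no such construction exists.

\begin{theorem}\label{thm:two}
Let the labels be binary. Consider logistic regression, linear least squares (both with intercept), or $\F_S$ under squared loss. If one-way functions exist, there is $\alpha>0$ such that no efficient private generator achieves the following: for every pair $S$ of features, some synthetic risk minimizer exists and has real excess risk at most $\alpha$ within its class.
\end{theorem}

The reason is that the score equations tie the fitted coefficients to the correlation between the two features. Losses such as absolute error have no such equations, since their minimizers are locally constant in the data. They need a different argument.

\subsection{Utility Forces Fidelity under Unbalanced Losses}

\begin{theorem}\label{thm:force}
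Let the loss be unbalanced and $\gamma\in(0,1)$. There are $\alpha>0$, integers $m_1,\dots,m_K\ge0$, and polynomial-time randomized maps $\Psi:\{0,1\}^d\to\{0,1\}^p\times[K]$, for $d\ge2$ and $p=O(d^2)$, with the following property. Let $P_0$ be any distribution on $\{0,1\}^d$, let $P$ be its image under $\Psi$, and let $Q$ be any distribution with $\overline U_3\le\alpha$. Then $\E_Q\,m_Y>0$. Moreover, after $Q$ is reweighted by $m_Y$, all two-way marginals of its first $d$ features are within $\gamma$ of those of $P_0$.
\end{theorem}

The map $\Psi$ acts on one record at a time, so the reduction preserves privacy. The proof has three steps.

First, suppose that two features disagree on two rare cells, on which the best real predictions are different. Utility then gives one linear inequality between the synthetic label vectors $\nu$ of the two features. A chain of slowly changing auxiliary features carries this inequality from one given cell to another.

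Second, in the limit of many auxiliary features and small $\alpha$, these inequalities say that $\nu$ is a monotone function of $\mu$, after projection onto $V$ and rescaling. It is also additive, and so it is linear.

Third, $V$ contains a vector $m\ge0$, and $\ip m{\nu(\cdot)}$ is a nonnegative measure. By linearity it is proportional to $P$ on the cells of interest. The danger is that it vanishes in the limit. We show that $H$ would then split off a simpler unbalanced summand, which we exclude by starting from a simplest one.

The constant $\alpha$ comes from a compactness argument and is not explicit. We do not determine whether two features suffice for every unbalanced loss.

\section{Model Comparison Based on Private Synthetic Data}\label{sec:mc}

Models trained on synthetic data can be compared on synthetic data, as in \citet{jordon2018measuring}, or on real data, as in \citet{xu2023utility}. Theorem~\ref{thm:easy} gives both kinds of consistency for balanced losses. The next result does not need balance.

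\begin{theorem}\label{thm:rank}
Fix $k\ge1$ and $\alpha\in(0,1)$.
\begin{itemize}
\item[(1)] For every loss, some efficient private generator achieves
\[
R_S^\star<R_{S'}^\star-\alpha\ \Longrightarrow\ \tR_S^\star<\tR_{S'}^\star\qquad\text{for all }|S|,|S'|\le k.
\]
\item[(2)] For squared loss with binary labels, some efficient private generator achieves
\[
R_S^\star<R_{S'}^\star-\alpha\ \Longrightarrow\ R(\tf_S)<R(\tf_{S'})\qquad\text{for all }|S|=|S'|=k,
\]
where $\tf_S$ minimizes $\tR$ over $\F_S$.
\end{itemize}
\end{theorem}

By part (1), an efficient private release can tell an analyst which features to use for a regression, although by Theorem~\ref{thm:main} no such release can always train the regression. The construction for part (2) gets the order right with models that are essentially no better than a constant. Together, Theorems~\ref{thm:uv}, \ref{thm:easy}, \ref{thm:two} and~\ref{thm:rank}(2) show that, if one-way functions exist, both steps in the hierarchy of \citet{xu2023utility} are strict computational separations, already for models on two features.

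\appendix

\section{Proof of Lemmas}

This appendix proves Lemma~\ref{lem:bal} and four further lemmas needed for Theorem~\ref{thm:force}.

Let $\mathcal H$ be the class of concave, positively homogeneous, Lipschitz functions on $\R_+^K$. It contains every Bayes risk function. For $H\in\mathcal H$, call $q>0$ \emph{regular} if $H$ is differentiable at $q$, and write $v(q)=\nabla H(q)$. Almost every $q>0$ is regular, $v(sq)=v(q)$ for $s>0$, and $v$ is continuous on the set of regular points. Let $\mathcal V$ be the closure of the set of these gradients, and let $V=\mathrm{span}(\mathcal V-\mathcal V)$. For $z\ge0$, let $\partial^*H(z)$ be the nonempty set of limits of $v(q_j)$ along regular $q_j\to z$. Concavity and homogeneity give, for all $z\ge0$,
\begin{equation}\label{eq:super}
\ip wz\ge H(z)\quad(w\in\mathcal V),\qquad \ip wz=H(z)\quad(w\in\partial^*H(z)).
\end{equation}
If $q$ is regular, then $v(q)$ is the only $w\in\mathcal V$ with $\ip wq=H(q)$.

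For a Bayes risk function, the gradients $v(q)$ are exactly the essential loss vectors, so the two definitions of $V$ agree. By compactness, each element of $\partial^*H(z)$ is then the loss vector of a prediction that is optimal at $z$. We use the words neutral and balanced for all $H\in\mathcal H$, and prove Lemma~\ref{lem:bal} in this generality.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:bal}.}
If $\pi$ is neutral and $q$ is regular, then $q+\pi$ is regular and $v(q+\pi)=v(q)$. Hence $\ip{v(q)}\pi=H(q+\pi)-H(q)=H(\pi)$ for all regular $q$, so $\pi\perp V$.

Conversely, let $\pi\perp V$. Then $\ip w\pi$ is constant on $\mathcal V$, and by \eqref{eq:super} its value is $H(\pi)$. For $w\in\partial^*H(q)$ we get $H(q+\pi)\le\ip w{q+\pi}=H(q)+H(\pi)$. The reverse inequality follows from concavity and homogeneity.

The second claim is Stiemke's theorem of the alternative: $V^\perp$ contains a strictly positive vector if and only if $V\cap\R_+^K=\{0\}$. \qed

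\medskip
Given $P$, say that $Q$ is \emph{$\alpha$-good for $H$} if
\[
\ip w{\mu(c)}\le H(\mu(c))+\alpha
\]
for every cell $c$ of at most three features and every $w\in\partial^*H(\nu(c))$. Minimizers over $\F_S$ are chosen cell by cell, and each cell contributes a nonnegative amount to the excess risk. Therefore $\overline U_3\le\alpha$ implies that $Q$ is $\alpha$-good for the Bayes risk function.

Call $H_1\in\mathcal H$ a \emph{summand} of $H$ if $H-H_1\in\mathcal H$. Call an unbalanced $H$ \emph{minimal} if none of its unbalanced summands has a space $V$ of smaller dimension.

\begin{lemma}\label{lem:sum}
Every unbalanced $H\in\mathcal H$ has a minimal unbalanced summand. If $Q$ is $\alpha$-good for $H$, then it is $\alpha$-good for every summand of $H$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:sum}.}
A summand of a summand is a summand, so an unbalanced summand with the smallest $\dim V$ is minimal. Next, let $H=H_1+H_2$ and $w_1\in\partial^*H_1(z)$. By continuity of the gradient, we can write $w_1=\lim\nabla H_1(q_j)$ with $q_j\to z$ regular for both $H_1$ and $H_2$. Along a subsequence $\nabla H_2(q_j)\to w_2$, and then $w_1+w_2\in\partial^*H(z)$. Since $\ip{w_2}{\mu(c)}\ge H_2(\mu(c))$,
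\[
\ip{w_1}{\mu(c)}-H_1(\mu(c))\le\ip{w_1+w_2}{\mu(c)}-H(\mu(c)).
\]
Taking $z=\nu(c)$ gives the claim. \qed

\medskip
For a smooth $\psi\ge0$ with compact support in $(0,\infty)^K$, define the averaged negative Hessian
\[
M_\psi=-\int H(q)\,\nabla^2\psi(q)\,dq.
\]
It is symmetric and positive semidefinite. A vector $\theta$ lies in the kernel of every $M_\psi$ exactly when $\ip{v(q)}\theta$ is almost everywhere constant, that is, when $\theta\perp V$. Also $\ker M_{\psi+\psi'}=\ker M_\psi\cap\ker M_{\psi'}$. Hence one of these matrices, which we call $M_0$, has kernel exactly $V^\perp$.

\begin{lemma}\label{lem:split}
Let $H$ be minimal unbalanced, and let $m\in V$ be nonzero with $m\ge0$. Let $T:\R^K\to V$ be linear, with $\theta^\top M_\psi T\theta\ge0$ for all $\theta$ and $\psi$. If $m\perp\im T$, then $T=0$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:split}.}
If a matrix $B$ satisfies $\theta^\top B\theta\ge0$ for all $\theta$, then $\ker B=\ker B^\top$. Indeed, a vector in either kernel lies in the kernel of the positive semidefinite matrix $B+B^\top$. Applying this to $B=M_\psi T$ gives
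\begin{equation}\label{eq:orth}
\xi^\top M_\psi\theta=0\qquad(\theta\in\ker T,\ \xi\in\im T).
\end{equation}
Applying it to $B=M_0T$ gives $V^\perp\subseteq\ker B^\top=\ker B=\ker T$. Since $M_0$ is positive definite on $V$, \eqref{eq:orth} shows that $\ker T\cap\im T=\{0\}$. Thus $\R^K=\ker T\oplus\im T$. Let $\Pi_1,\Pi_2$ be the corresponding projections onto $\ker T$ and $\im T$. By \eqref{eq:orth}, $\Pi_i^\top M_\psi=\Pi_i^\top M_\psi\Pi_i$ is positive semidefinite.

The Jacobian of a mollification of $v$ has the form $-M_\psi$ at each point. Integrating along a segment and removing the mollification, we obtain for regular $q,q'$
\[
\ip{v(q)-v(q')}{\Pi_i(q-q')}\le0\qquad(i=1,2).
\]
Replace $q'$ by $sq'$ and let $s\downarrow0$. This shows that $v(q)$ minimizes $\ip w{\Pi_iq}$ over $w\in\mathcal V$.

Define $H_i(z)=\min_{w\in\mathcal V}\ip w{\Pi_iz}$, which belongs to $\mathcal H$. We have shown that $H_1+H_2=H$ at regular points, hence everywhere, and that $\nabla H_1=\Pi_1^\top v$ almost everywhere. So $H_1$ is a summand whose associated space is $\Pi_1^\top V$. Since $m\perp\im T$, we have $\Pi_1^\top m=m$, so $H_1$ is unbalanced by Lemma~\ref{lem:bal}. Finally, $\ker\Pi_1^\top=(\ker T)^\perp\subseteq V$. If $T\ne0$, this kernel is nonzero and $\dim\Pi_1^\top V<\dim V$, contradicting minimality. \qed

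\medskip
For the next two lemmas, fix distributions $u$ on $[K]$ and $\lambda$ on $\{0,1\}^2$, both of full support. Let $Y\sim u$, $Z=(Z_1,Z_2)\sim\lambda$ and uniform variables $\omega_1,\omega_2,\dots$ be independent. A \emph{feature} is now any $\{0,1\}$-valued measurable function of $Z$, $Y$ and finitely many $\omega_j$. A finite set $I$ of features defines a real distribution on $\{0,1\}^I\times[K]$. A synthetic distribution on $I$ is an arbitrary distribution on the same set. It need not respect any relation that holds among the real features.

\begin{lemma}\label{lem:chain}
Let $E$ and $E'$ be cells of two tables, each having one or two features and having $\mu>0$ on all its cells. Put $\theta=\mu(E)-\mu(E')$, and let $q\ge(2,\dots,2)$. For every sufficiently small $\tau>0$, there are features $W_0,\dots,W_L$ whose cells $E_j=\{W_j=1\}$ satisfy the following.
\begin{itemize}
\item[(a)] $\mu(E\setminus E_0)=\tau(q+\theta)$. For the other cells $c$ in the table of $E$, the vectors $\mu(c\cap E_0)$ are equal and sum to $\tau q$.
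\item[(b)] For $j<L$, $\mu(E_j\setminus E_{j+1})$ is a positive multiple of $q+\theta$, and $\mu(E_{j+1}\setminus E_j)$ is a positive multiple of $q$.
\item[(c)] $\mu(E'\setminus E_L)=\tau q$. For the other cells $c$ in the table of $E'$, the vectors $\mu(c\cap E_L)$ are equal and sum to $\tau(q+\theta)$.
\item[(d)] Every $\mu(E_j)$ lies on the segment from $\mu(E)$ to $\mu(E')$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:chain}.}
Let $\Xi$ consist of $Y$ and the features of the two tables. Let $s,s'\in\{1,3\}$ be the numbers of other cells in these tables. On $\{Y=y\}$ define the following functions of $\Xi$, where $c$ ranges over the respective table:
\[
g=\begin{cases}1-\dfrac{\tau(q_y+\theta_y)}{\mu_y(E)}&\text{on }E,\\[2ex] \dfrac{\tau q_y}{s\,\mu_y(c)}&\text{on }c\ne E,\end{cases}
\qquad
g'=\begin{cases}1-\dfrac{\tau q_y}{\mu_y(E')}&\text{on }E',\\[2ex] \dfrac{\tau(q_y+\theta_y)}{s'\mu_y(c)}&\text{on }c\ne E'.\end{cases}
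\]
For small $\tau\le1/4$, both take values in $(0,1)$. Put
\[
h_j=g+\tfrac jL(g'-g),\qquad f^+=(1-2\tau)\,q_Y/u_Y,\qquad f^-=f^++g-g'.
\]
Then $f^+\ge1$, so $f^->0$. Given $\Xi$, use fresh randomness to run a Markov chain started from $W_0\sim\mathrm{Bern}(g)$. From time $j$ to time $j+1$, it moves from $1$ to $0$ with probability $f^-/(Lh_j)$, and from $0$ to $1$ with probability $f^+/(L(1-h_j))$. These are probabilities for large $L$. By induction, $P(W_j=1\mid\Xi)=h_j$.

This gives (a) and (c). It also gives $\mu(E_0)=\mu(E)-\tau\theta$ and $\mu(E_L)=\mu(E')+\tau\theta$, and hence (d). Finally, $\E[(g-g')\mathbf 1\{Y=y\}]=(1-2\tau)\theta_y$, so
\[
\mu(E_{j+1}\setminus E_j)=\tfrac{1-2\tau}{L}\,q,\qquad \mu(E_j\setminus E_{j+1})=\tfrac{1-2\tau}{L}\,(q+\theta).
\]
This is (b). \qed

\begin{lemma}\label{lem:local}
Let $H$ be minimal unbalanced, let $m\in V$ be nonzero with $m\ge0$, and let $u$ be regular. For every $\lambda$ of full support and every $\gamma>0$, there are a finite set $I$ of features containing $Z_1,Z_2$ and a number $\alpha>0$ such that every $\alpha$-good $Q$ on $I$ satisfies
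\[
\ip m{\nu(\Omega)}>0\quad\text{and}\quad
\left|\frac{\ip m{\nu(Z=z)}}{\ip m{\nu(\Omega)}}-\lambda(z)\right|\le\gamma\quad\text{for all }z\in\{0,1\}^2.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:local}.}
Suppose not, and choose a counterexample $Q$ for every pair $(I,\alpha)$. Direct these pairs by increasing $I$ and decreasing $\alpha$, and fix an ultrafilter containing all tails. Limits of synthetic quantities are taken along this ultrafilter, and ``eventually'' means on one of its members.

For each cell $c$ of at most three features, choose $w(c)\in\partial^*H(\nu(c))$. By compactness and goodness,
\begin{equation}\label{eq:limw}
\lim w(c)\in\mathcal V,\qquad \ip{\lim w(c)}{\mu(c)}=H(\mu(c)).
\end{equation}
In particular, $\lim w(c)=v(\mu(c))$ whenever $\mu(c)$ is regular.

\medskip\noindent\textbf{Step 1: Finding a common scale.}
Let $\nu_V(c)$ be the orthogonal projection of $\nu(c)$ onto $V$, and put $\Lambda=\|\nu_V(\Omega)\|_2$. Eventually $\Lambda>0$. To see this, note that if $\Lambda=0$, then $\nu(\Omega)$ is neutral. So $v(\nu(\Omega)+sq)=v(q)$ for all regular $q$ and $s>0$, and every $v(q)$ belongs to $\partial^*H(\nu(\Omega))$. Since $V\ne\{0\}$, some $v(q)$ differs from $v(u)$ and so has $\ip{v(q)}u>H(u)$. This violates goodness at $\Omega$ once $\alpha$ is small.

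Choose $\bar v$ and $r>0$ such that $\mathrm{conv}\,\mathcal V$ contains the ball of radius $2r$ about $\bar v$ in $\bar v+V$. Since $u$ is regular and $\mathcal V$ is compact, there is an open convex cone $\mathcal C\subseteq(0,\infty)^K$ containing $u$ such that
\[
w\in\mathcal V,\quad z\in\mathcal C,\quad \ip wz=H(z)\quad\Longrightarrow\quad\|w-v(u)\|_2<r.
\]
By \eqref{eq:super}, $w(c)$ minimizes $\ip\cdot{\nu(c)}$ over $\mathrm{conv}\,\mathcal V$, so $\ip{\bar v-w(c)}{\nu(c)}\ge2r\|\nu_V(c)\|_2$. If $\mu(c)\in\mathcal C$, then \eqref{eq:limw} shows that eventually
\begin{equation}\label{eq:cone}
\ip{\bar v-v(u)}{\nu_V(c)}\ge r\|\nu_V(c)\|_2.
\end{equation}

Call a table \emph{bounded} if $\|\nu_V(c)\|_2/\Lambda$ is eventually bounded for each of its cells. The empty table is bounded. Call two cells of a table \emph{adjacent} if they differ in one feature, so that their union is a cell of a smaller table. We claim:
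\begin{quote}
$(*)$ A table of at most three features is bounded if each of its nonempty subtables, including itself, has two adjacent cells with $\mu\in\mathcal C$.
\end{quote}
By induction, all proper subtables are bounded. Adding \eqref{eq:cone} for the two adjacent cells bounds both of them in terms of their union. The bound then passes from any cell to its neighbors, since the sum of two adjacent cells is bounded. This proves $(*)$.

For each cell of a bounded table, define
\[
F(c)=\lim\nu_V(c)/\Lambda\in V.
\]
Then $F$ is additive within each bounded table, $\|F(\Omega)\|_2=1$, and $\ip m{F(c)}\ge0$. Call a table of one or two features \emph{calm} if all its cells have $\mu\in\mathcal C$, and call its cells calm too. Calm tables are bounded by $(*)$. Every calm cell has $\mu$ in the open convex set
\[
G=\{z:\ z\in\mathcal C,\ u-z\in\mathcal C\}.
\]
Conversely, each $z\in G$ satisfies $0<z<u$, so it equals $\mu(W=1)$ for some feature $W$, whose table is calm.

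\medskip\noindent\textbf{Step 2: Monotonicity.}
Let $E,E'$ be calm cells and $\theta=\mu(E)-\mu(E')$. Let $q\ge(2,\dots,2)$ be such that $q$ and $q+\theta$ are regular, and put $\varphi=v(q)-v(q+\theta)$. We claim that
\begin{equation}\label{eq:mono1}
\ip\varphi{F(E)-F(E')}\ge0.
\end{equation}
Take the chain of Lemma~\ref{lem:chain}. By (d), every $E_j$ is calm. It suffices to show that $\ip\varphi{F(\cdot)}$ does not increase along $E,E_0,\dots,E_L,E'$.

Consider first consecutive members $A,B$ that are each a cell of one feature. Put $c=A\setminus B$ and $c'=B\setminus A$, so that $\mu(c)$ is a multiple of $q+\theta$ and $\mu(c')$ is a multiple of $q$. By \eqref{eq:super},
\[
\ip{w(c')-w(c)}{\nu(A)-\nu(B)}=\ip{w(c')-w(c)}{\nu(c)}+\ip{w(c)-w(c')}{\nu(c')}\ge0.
\]
The vector $w(c')-w(c)$ lies in $V$ and tends to $\varphi$. Dividing by $\Lambda$ gives $\ip\varphi{F(A)-F(B)}\ge0$.

It remains to treat an end of the chain that is a cell of two features. After relabeling values, say $E=\{X_1=X_2=1\}$. We check that the table $\{X_1,X_2,W_0\}$ satisfies $(*)$ when $\tau$ is small. Consider a cell of a subtable that has positive probability when $W_0$ is replaced by $X_1X_2$. By (a), its vector $\mu$ is within $O(\tau)$ of a sum of vectors of calm cells, and so lies in $\mathcal C$. Such cells include
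\begin{itemize}
\item all cells of $\{X_1\}$, $\{X_2\}$, $\{W_0\}$ and $\{X_1,X_2\}$;
\item the adjacent cells $(1,1)$ and $(1,0)$ of $(X_i,W_0)$, for $i=1,2$;
\item the adjacent cells $(0,0,0)$ and $(1,0,0)$ of $(X_1,X_2,W_0)$.
\end{itemize}
So $F$ is defined on all eight cells. For $c=E\setminus E_0$, the inequality $\ip{v(q)-w(c)}{\nu(c)}\ge0$ gives $\ip\varphi{F(c)}\ge0$ in the limit. For each of the three cells $c'$ forming $E_0\setminus E$, the inequality $\ip{v(q+\theta)-w(c')}{\nu(c')}\ge0$ gives $\ip\varphi{F(c')}\le0$. Hence $\ip\varphi{F(E)-F(E_0)}\ge0$. The end at $E'$ is handled in the same way, using (c). This proves \eqref{eq:mono1}.

By homogeneity, \eqref{eq:mono1} says that, for $t>0$, $\ip{v(q)-v(q+t\theta)}{F(E)-F(E')}\ge0$ for almost every $q\ge(2t,\dots,2t)$. Integrate against $\psi$, divide by $t$, and let $t\downarrow0$. For all calm $E,E'$ and all $\psi$, we obtain
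\begin{equation}\label{eq:mono2}
\big(\mu(E)-\mu(E')\big)^\top M_\psi\,\big(F(E)-F(E')\big)\ge0.
\end{equation}

\medskip\noindent\textbf{Step 3: Linearity.}
By \eqref{eq:mono2}, the map $z\mapsto\{M_0F(E):E\text{ calm},\ \mu(E)=z\}$ is a monotone operator with domain $G$. A monotone operator on an open subset of $\R^K$ is locally bounded, and outside a Lebesgue null set it is single-valued and continuous \citep{zarantonello1973dense,alberti1999geometrical}. Since $M_0$ is injective on $V$, there is a locally bounded measurable $\Phi:G\to V$ such that, for almost every $z$, all calm $E$ with $\mu(E)=z$ have $F(E)=\Phi(z)$.

If $z,z',z+z'\in G$, there is a calm table $\{W,W'\}$ whose cells $(1,1)$ and $(1,0)$ have $\mu=z$ and $\mu=z'$, and whose other two cells have $\mu=(u-z-z')/2$. Additivity of $F$ gives
\begin{equation}\label{eq:cauchy}
\Phi(z+z')=\Phi(z)+\Phi(z')\quad\text{for almost all such }(z,z').
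\end{equation}
So the distributional derivative of $\Phi$ is invariant under small translations in the open cone $\mathcal C$. All second derivatives of $\Phi$ therefore vanish, and $\Phi$ is almost everywhere affine on the convex set $G$. By \eqref{eq:cauchy}, $\Phi(z)=Tz$ almost everywhere for a linear map $T:\R^K\to V$.

For any calm $E$, \eqref{eq:mono2} now gives $(\mu(E)-z)^\top M_0(F(E)-Tz)\ge0$ for almost every $z\in G$, and hence for every $z\in G$. Following \citet{minty1962monotone}, put $z=\mu(E)-s\theta$, divide by $s$, and let $s\downarrow0$. As $\theta$ is arbitrary, $M_0(F(E)-T\mu(E))=0$. Thus
\[
F(E)=T\mu(E)\quad\text{for every calm }E.
\]

\medskip\noindent\textbf{Step 4: The weights do not vanish.}
Adding the cells of a calm table gives $Tu=F(\Omega)\ne0$. By \eqref{eq:mono2}, $\theta^\top M_\psi T\theta\ge0$ for all $\theta$ and $\psi$. So Lemma~\ref{lem:split} shows that the linear function $z\mapsto\ip m{Tz}$ is not identically zero. It is nonnegative on the open set $G$, which contains $u/2$. Therefore $\ip m{Tu}>0$.

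The table $\{Z_1,Z_2\}$ is calm, because $\mu(Z=z)=\lambda(z)u$. Hence
\[
\frac{\ip m{\nu(\Omega)}}\Lambda\to\ip m{Tu}>0,\qquad \frac{\ip m{\nu(Z=z)}}\Lambda\to\lambda(z)\ip m{Tu}.
\]
So the chosen counterexamples eventually satisfy the conclusion of the lemma, a contradiction. \qed

\section{Proof of Theorems}

This appendix proves Theorems~\ref{thm:main}--\ref{thm:rank}. Theorem~\ref{thm:main} is deduced from Theorems~\ref{thm:easy} and~\ref{thm:force}, whose proofs do not depend on it.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Part (1) follows from Theorem~\ref{thm:easy}. For part (2), take $\alpha$, $m$ and $\Psi$ from Theorem~\ref{thm:force} with $\gamma=\gamma_0$. Suppose that an efficient private generator $\mathsf G$ achieves $\overline U_k\le\alpha$, and hence $\overline U_3\le\alpha$, from $n$ records.

Let $n_0(d)\ge10n^2$ be a polynomial and $\mathcal D\in(\{0,1\}^d)^{n_0(d)}$. Sample $n$ rows of $\mathcal D$ without replacement, apply $\Psi$ independently to each, and run $\mathsf G$. For each output record $(x,y)$, release $m_y$ copies of $(x_1,\dots,x_d)$. This takes polynomial time. Changing one row of $\mathcal D$ changes at most one input of $\mathsf G$, so the procedure is $(\varepsilon,\delta)$-differentially private.

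Let $P_0$ be the empirical distribution of $\mathcal D$. The sample is within total variation distance $n^2/n_0\le0.1$ of an i.i.d.\ sample from $P_0$. By Theorem~\ref{thm:force}, with probability at least $0.8$ the release has all two-way marginals within $\gamma_0$ of those of $\mathcal D$. This contradicts Theorem~\ref{thm:uv}. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:easy}.}
The vector of sample means has $\ell_1$-sensitivity at most $2N/n$, so the Laplace mechanism gives privacy. The bracket in \eqref{eq:gen} lies in $[\pi_y/2,3\pi_y/2]$. Hence the total mass $s$ of \eqref{eq:gen} lies in $[1/2,3/2]$, and rejection sampling from uniform features and labels drawn from $\pi$ is efficient.

Let $c$ be a cell of a table $S$ with $|S|=j\le k$. Its indicator has the form $2^{-j}\sum_{J\subseteq S}\pm\chi_J$. By orthogonality, \eqref{eq:gen} gives $c\times\{y\}$ the mass
\[
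2^{-j}\pi_y+\kappa\,2^{-j}\sum_{J\subseteq S}\pm\widehat b_{J,y}.
\]
With population means in place of $\widehat b_{J,y}$, the second term would be $\kappa\mu_y(c)$. Apply Hoeffding's inequality to the real and synthetic samples, the Laplace tail bound, and a union bound over $O(p^k)$ events. For large $C$, with probability at least $0.9$, the released data satisfy
\begin{equation}\label{eq:cell}
s\,\nu(c)=2^{-j}\pi+\kappa\big(\mu(c)+e(c)\big),\qquad\|e(c)\|_1\le2^{-k-2}\alpha,
\end{equation}
for all such cells. Inverse-polynomial rounding errors are absorbed in $e(c)$. In particular, $\nu(c)>0$.

Let $\mathcal A_\pi=\{a:\ip{\ell_a}\pi=H(\pi)\}$. For $t>0$ and $q\ge0$, neutrality gives $H(t\pi+q)=tH(\pi)+H(q)$. So any prediction that is optimal at $t\pi+q$ lies in $\mathcal A_\pi$ and is optimal at $q$. This has two consequences for a tree class. Every synthetic minimizer takes values in $\mathcal A_\pi$, because $\nu(c)>0$ at each leaf $c$. Also, some real minimizer takes values in $\mathcal A_\pi$, namely one that uses at each leaf $c$ a prediction optimal at $\pi+\mu(c)$.

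Let $f$ be a tree with values in $\mathcal A_\pi$. It has at most $2^k$ leaves, and their weights $2^{-j}$ sum to one. So \eqref{eq:cell} gives
\[
\left|\frac{s\tR(f)-H(\pi)}\kappa-R(f)\right|\le\frac\alpha4.
\]
For two such trees, $\tR(f)\le\tR(f')$ therefore implies $R(f)\le R(f')+\alpha/2$. This gives (1), and (1) gives the first inequality in (2). For the second, let $f_1$ be a real minimizer in $\F_1$ with values in $\mathcal A_\pi$. Then $R(\tf_2)>R(f_1)+\alpha$, so $\tR(\tf_2)>\tR(f_1)\ge\tR(\tf_1)$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:two}.}
Code features and labels by $\pm1$, and fix $\beta\in(0,1/4)$. Given $x\sim P_0$, put $x_0=1$ and draw a uniform label $Y$. Independently of $x$ and $Y$, choose $(X_0,\dots,X_d)$ by one of three rules:
\begin{itemize}
\item with probability $1-2\beta$, it is $(x_0,\dots,x_d)$ times a uniform sign;
\item with probability $\beta$, it is $(Y,\dots,Y)$;
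\item with probability $\beta$, it is uniform.
\end{itemize}
Append an independent uniform feature $X_*$. The resulting law $P$ is invariant under negating all features and the label. Every cell of two features has probability at least $\beta/4$. For $0\le i\ne j\le d$,
\[
\E_P\,YX_i=\beta,\qquad \sigma_{ij}:=\E_P\,X_iX_j=(1-2\beta)\,\E_{P_0}x_ix_j+\beta.
\]

Describe each model by its predicted mean $f$ of $Y$, so that a logistic model is the hyperbolic tangent of an affine function. In all three cases, the real optimum is
\[
f^\star=\beta X_i\ \text{ on }\{i,*\},\qquad f^\star=t_{ij}(X_i+X_j)\ \text{ on }\{i,j\},\qquad t_{ij}=\frac{\beta}{1+\sigma_{ij}}\in\Big[\frac\beta2,\frac13\Big].
\]
Indeed, these functions belong to each class, and $Y-f^\star$ is orthogonal to all functions of the pair. The excess risk of $f$ is at least $\frac12\E_P(f-f^\star)^2$. For the loss $(f-y)^2$ this is the Pythagorean identity, and for the logistic loss it is Pinsker's inequality. So excess risk at most $\alpha$ implies $|\tf-f^\star|\le\zeta:=\sqrt{8\alpha/\beta}$ on all four cells.

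Every synthetic minimizer on a pair containing $i$ satisfies the score equation $\E_Q[(Y-\tf)X_i]=0$. For the two pairs above, this gives
\[
|\E_Q\,YX_i-\beta|\le\zeta,\qquad |\E_Q\,YX_i-t_{ij}(1+\E_Q\,X_iX_j)|\le\zeta.
\]
Since $\beta=t_{ij}(1+\sigma_{ij})$, we get $|\E_Q\,X_iX_j-\sigma_{ij}|\le4\zeta/\beta$. Thus the first and second moments of the synthetic rows $(X_0X_i)_{i=1}^d$ are within $3\beta+4\zeta/\beta$ of those of $P_0$, and so are their two-way marginals. Choose $\beta$ and then $\alpha$ to make this at most $\gamma_0$. The sampling argument in the proof of Theorem~\ref{thm:main} now contradicts Theorem~\ref{thm:uv}. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:force}.}
By Lemma~\ref{lem:sum}, the Bayes risk function has a minimal unbalanced summand $H_1$. Fix a nonzero $m\ge0$ in its space $V$, and a label distribution $u$ that is regular for $H_1$.

Let $\mathcal L$ be the compact set of distributions on $\{0,1\}^2$ with all atoms at least $(\gamma/8)^2$. For each $\lambda\in\mathcal L$, apply Lemma~\ref{lem:local} to $H_1$ with accuracy $\gamma/4$, obtaining $I_\lambda$ and $\alpha_\lambda$. We regard $I_\lambda$ as a Markov kernel that generates finitely many extra bits from $(Z_1,Z_2,Y)$. Cover $\mathcal L$ by finitely many open $\ell_1$-balls with centers $\lambda$ and radii $\min\{\gamma/4,\alpha_\lambda/3\}$. Let $\alpha$ be the minimum of $\alpha_\lambda/3$ over these centers. Round $u$ and the finitely many kernels to dyadic probabilities, so that each resulting joint law moves by at most $\alpha$ in $\ell_1$, whatever the law of $Z$. None of these choices depends on $d$ or $P_0$.

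The map $\Psi$ flips each input bit independently with probability $\gamma/8$, giving the first $d$ features. It draws an independent label from the rounded $u$. For every pair of the first $d$ features and every center, it appends bits drawn from that center's rounded kernel. Thus $p=O(d^2)$.

Suppose that $\overline U_3\le\alpha$, and fix a pair among the first $d$ features. Its real law lies in $\mathcal L$, hence in the ball about some center $\lambda$. Restrict attention to this pair, the bits appended for it and $\lambda$, and the label. On these coordinates, $P$ is within $2\alpha_\lambda/3$ in $\ell_1$ of the law in Lemma~\ref{lem:local}. The quantity $\ip{\ell_a}z-H(z)=\max_b\ip{\ell_a-\ell_b}z$ is $1$-Lipschitz in $z$ for the $\ell_1$-norm. So, relative to the law in Lemma~\ref{lem:local}, the restriction of $Q$ is $\alpha_\lambda$-good for $H$, and hence for $H_1$ by Lemma~\ref{lem:sum}.

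Lemma~\ref{lem:local} now gives $\E_Q\,m_Y>0$, and it shows that the reweighted marginals of the pair are within $\gamma/4$ of $\lambda$. The covering and the bit flips each add an error of at most $\gamma/4$. Finally, replace $m$ by an integer vector that agrees with a positive multiple of $m$ up to factors $1\pm\gamma/10$ in each coordinate. This changes each reweighted probability by at most $\gamma/4$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:rank}.}
With polynomially many records, the Laplace mechanism estimates $\mu(c)$ for all cells of at most $k$ features to any prescribed inverse-polynomial accuracy. In each part, we use these estimates to build a distribution $Q$ with uniform features that satisfies the required inequalities with an inverse-polynomial margin. Polynomially many draws from $Q$ preserve them with high probability. As before, $N=\sum_{j\le k}\binom pj$.

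\smallskip\noindent\textbf{Part (1).}
If $H$ is linear, all $R_S^\star$ are equal and there is nothing to prove. Otherwise, $H$ is not affine on some segment of the simplex, parametrized by $t\in[0,1]$. Subtract from $H$ its chord and a small positive multiple of $t(1-t)$. The difference attains its maximum at an interior point. Centering there, we get label distributions $q_0\pm e$ and constants $s\in\R$ and $c_0>0$ such that the convex function
\[
h(t)=H(q_0)+st-H(q_0+te)
\]
satisfies $h(0)=0$ and $h(t)\ge c_0t^2$ on $[-1,1]$. Put $\phi(t)=(h(t)+h(-t))/2$.

Compute estimates $\widehat R_S\in[0,1]$ within $\alpha/4$ of $R_S^\star$. By taking minima over subsets, we may assume that they are nonincreasing under inclusion. For $|J|\le k$, define
\[
r(J)=\lfloor2(1-\widehat R_J)/\alpha\rfloor,\qquad g_J=N^{-1}\,2^{(k+2)(r(J)-\lceil2/\alpha\rceil)}.
\]
Given $x$, draw the label from $q_0+e\sum_{1\le|J|\le k}g_J\chi_J(x)$. With $\Gamma_S=\sum_{\emptyset\ne J\subseteq S}g_J\chi_J(X)$, we have $\tR_S^\star=H(q_0)-\E\,h(\Gamma_S)$.

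Suppose that $R_S^\star<R_{S'}^\star-\alpha$. Then $S\ne\emptyset$ and $r(S)\ge r(S')+1$, so $|\Gamma_{S'}|\le g_S/4$. By convexity and nonnegativity of $h$,
\[
\E\,h(\Gamma_{S'})\le2\phi(g_S/4)\le\phi(g_S)/2.
\]
On the other hand, $\E[\Gamma_S\mid\chi_S]=g_S\chi_S$, so Jensen's inequality gives $\E\,h(\Gamma_S)\ge\phi(g_S)$. Hence $\tR_{S'}^\star-\tR_S^\star\ge c_0g_S^2/2$, which is inverse-polynomial in $p$ for fixed $k$ and $\alpha$.

\smallskip\noindent\textbf{Part (2).}
Code the labels by $\pm1$ and use the loss $(a-y)^2$; rescaling the loss only rescales $\alpha$. Let $b_S=\E_P\,Y\chi_S(X)$. For $|S|=k$, compute $\widehat b_S$ within $\alpha/(16N)$ of $b_S$, and $\widehat R_S\in[0,1]$ within $\alpha/8$ of $R_S^\star$. By the intermediate value theorem, there is $g_S$ with $|g_S|\le1/N$ and
\[
g_S^2-2g_S\widehat b_S=\widehat R_S/N^2.
\]
Draw labels with conditional mean $\sum_{|S|=k}g_S\chi_S(x)$. Then $\tf_S=g_S\chi_S$, and
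\[
R(\tf_S)=1-2g_Sb_S+g_S^2
\]
is within $\alpha/(4N^2)$ of $1+R_S^\star/N^2$. So a gap of more than $\alpha$ between $R_S^\star$ and $R_{S'}^\star$ gives a gap of at least $\alpha/(2N^2)$ in the same direction. \qed

\section{Proof of Corollaries}

\noindent\textbf{Proof of Corollary~\ref{cor:binary}.}
By Theorem~\ref{thm:main}, it suffices to identify the balanced losses for $K=2$. If $\pi>0$ is neutral, then $H$ is linear on each of the two cones spanned by $\pi$ and a coordinate vector. Being concave, it is the minimum of these two linear functions. Conversely, suppose that $H$ is the minimum of two linear functions. If $H$ is linear, then $V=\{0\}$. Otherwise, the two functions agree at some label distribution $\pi>0$, and then $\pi\perp V$. In both cases the loss is balanced by Lemma~\ref{lem:bal}. \qed

\end{document}
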